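# A Hessian-free SQCQP method for general convex-set constraints: superlinear convergence and a sharp order under a Łojasiewicz inequality with exponent 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a sequential quadratically constrained quadratic programming (SQCQP) method with an augmented Lagrangian line search function for minimizing $f(x)$ subject to $g(x)\in K$, where $K$ is any nonempty closed convex set. No second derivatives are evaluated. If the iterates and the exact penalty parameter stay bounded, every accumulation point is a KKT point. Suppose also that, near one accumulation point, the data have Lipschitz Hessians and the exact penalty function satisfies a Łojasiewicz inequality with exponent $1/2$. Then the whole sequence converges Q-superlinearly, eventually with full steps and one evaluation per iteration. Its R-order is at least the root $\sigma_p>1$ of $2\sigma^p(\sigma-1)=1$, where $p\le n$ measures the number of critical directions. The solution need not be isolated, and no constraint qualification, strict complementarity, convexity or Dennis–Moré condition is assumed. For each $p\ge1$, we construct a nonpolyhedral set $K$ for which no deterministic first-order method can guarantee a higher order.

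**MSC:** 90C30; 90C53; 65K05

**Keywords:** SQCQP; Augmented Lagrangian line search function; Secant update; Nonisolated solutions; Order of convergence

## 1. Introduction

This paper is concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)=(g_1(x),\dots,g_m(x))^T\in K,\tag{1.1}$$

where $f,g$ are smooth and $K\subseteq\mathbb R^m$ is nonempty, closed and convex. The choice $K=\{0\}^{m_e}\times\mathbb R_-^{m-m_e}$ gives nonlinear programming with equalities and inequalities. Nonlinear second-order cone and semidefinite programs also have this form.

An SQCQP method replaces each function by a quadratic model. For inequality constraints, the basic subproblem at $x^k$ is

$$\min_d\ \nabla f(x^k)^Td+\tfrac12d^TG_0^kd\quad\text{s.t.}\quad g_j(x^k)+\nabla g_j(x^k)^Td+\tfrac12d^TG_j^kd\le0,\quad j=1,\dots,m.$$

Fukushima et al. [9] and Solodov [23] globalized this iteration with nondifferentiable penalty functions. Tang and Jian [24] used a differentiable augmented Lagrangian instead. Their Theorem 4.2 gives superlinear convergence for inequality constraints under the Mangasarian–Fromovitz constraint qualification (MFCQ), strict complementarity and positive definiteness of the Hessian of the Lagrangian. It also assumes that the primal–dual iterates converge, that the matrices are bounded, and that the Dennis–Moré conditions

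$$(\nabla^2g_j(x^k)-G_j^k)d^k=o(\|d^k\|)\tag{1.2}$$

hold for $g_0=f$ and the active constraints. No update that ensures (1.2) is supplied. Since the matrices in [24] are positive semidefinite, (1.2) also excludes negative curvature along the steps in the limit. Superlinear convergence with equality constraints is left open in [24, Section 5.1].

Several of these hypotheses have been weakened elsewhere. With exact Hessians, Anitescu [2] proved local superlinear convergence of an SQCQP method at an isolated solution under MFCQ and quadratic growth. Fernández and Solodov [8] characterized the superlinear rate at regular solutions by a Dennis–Moré-type condition. Stabilized SQP needs no constraint qualification: see [10] for a globalization, [7] for a quasi-Newton version, and Wu et al. [25] for a recent primal Q-quadratic result. These results rest on a multiplier that satisfies the second-order sufficient condition or is at least noncritical.

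Fast rates under error bounds or Łojasiewicz inequalities are studied in [16,17], using second derivatives or approximations whose accuracy is assumed. For nonsingular equations, secant-type methods can attain as R-order the positive root of $t^n(t-1)=1$ [12,14]. Doubly exponential convergence of a BFGS method was recently proved in [26].

We obtain the following improvements of the superlinear convergence theorem of [24]. They hold when the iterates and the exact penalty parameter are bounded, the Hessians are locally Lipschitz, and the Łojasiewicz inequality (4.1) holds at one accumulation point.

1. Q-superlinear convergence holds for every closed convex $K$, in particular for equality constraints. Inequality (4.1) allows nonisolated solutions and problems in which no multiplier satisfies the second-order sufficient condition.
2. The matrices are built from gradient differences, starting from arbitrary symmetric matrices. Their boundedness, condition (1.2) and the convergence of $\{x^k\}$ are proved.
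3. The R-order per evaluation is at least $\sigma_p$, where
$$2\sigma_p^{\,p}(\sigma_p-1)=1,\qquad\sigma_p>1,\tag{1.3}$$
and $p\le n$ is defined in Section 4. For instance, $\sigma_1\approx1.366$ and $\sigma_2\approx1.297$. The algorithm does not use $p$.
4. For each $p\ge1$, no deterministic first-order method has a higher order on this class of problems.

To our knowledge, no published first-order method converges superlinearly under these hypotheses, and the optimal order has not been determined before.

Several ingredients are borrowed. Weighted least-squares secant updates appear in [4,11,22], and the determinant argument used for their analysis comes from regression theory [15]. The inner iteration is the prox-linear method (see [6]), and the penalty test resembles that of [5]. The length estimates follow Łojasiewicz's argument as used in [3]. The new step is to stop the inner iteration at the error level certified by the least-squares fit. Up to that level, the quadratic model inherits the Łojasiewicz inequality from the problem.

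Section 2 states the algorithm, and Section 3 proves global convergence. Section 4 contains the main theorem. Section 5 gives sufficient conditions for its hypotheses and proves that the order is sharp.

## 2. The algorithm

We write $g_0=f$ and use Euclidean norms. The following assumption is in force everywhere.

**Assumption 1.** The functions $g_0,\dots,g_m$ have locally Lipschitz gradients.

A feasible $x$ is a Karush–Kuhn–Tucker (KKT) point if $\nabla f(x)+g'(x)^Tu=0$ for some $u$ in the normal cone $N_K(g(x))$. Put

$$\theta(b)=\operatorname{dist}(b,K),\qquad P_\rho(x)=f(x)+\rho\,\theta(g(x)).$$

Stationarity is measured through the strongly convex program

$$\min_s\ l(x;s)+\tfrac12\|s\|^2,\qquad l(x;s)=f(x)+\nabla f(x)^Ts+\rho\,\theta(g(x)+g'(x)s).\tag{2.1}$$

Let $\Delta_\rho(x)$ be $P_\rho(x)$ minus the optimal value of (2.1). Fenchel duality gives

$$\Delta_\rho(x)=\min_{\|u\|\le\rho}\Big\{\gamma(g(x),u)+\tfrac12\|\nabla f(x)+g'(x)^Tu\|^2\Big\},\tag{2.2}$$

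where

$$\gamma(b,u)=\rho\,\theta(b)+\sup_{z\in K}u^T(z-b)\ \ge\ (\rho-\|u\|)\,\theta(b).\tag{2.3}$$

For $\|u\|\le\rho$, we have $\gamma(b,u)=0$ exactly when $u\in\rho\,\partial\theta(b)$. Solutions $s$ of (2.1) and $v$ of (2.2) satisfy

$$s=-\nabla f(x)-g'(x)^Tv,\qquad v\in\rho\,\partial\theta(g(x)+g'(x)s).$$

Hence $\|s\|^2\le2\Delta_\rho(x)$, and a feasible point with $\Delta_\rho(x)=0$ is a KKT point.

The number $\Delta=\Delta_\rho(x)$ depends only on the triple $(a,b,A)=(\nabla f(x),g(x),g'(x))$. Let $\tilde\Delta$ belong to another triple $(\tilde a,\tilde b,\tilde A)$. Inserting its minimizer into (2.2) yields

$$\Delta\le2\tilde\Delta+2\rho\|b-\tilde b\|+\big(\|a-\tilde a\|+\rho\|A-\tilde A\|\big)^2.\tag{2.4}$$

At iteration $k$, let $\Delta_k=\Delta_{\rho_k}(x^k)$ and

$$q_j(d)=g_j(x^k)+\nabla g_j(x^k)^Td+\tfrac12d^TG_j^kd,\qquad q=(q_1,\dots,q_m)^T.$$

We use the always feasible subproblem

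$$\min_{d,w}\ q_0(d)+\rho_k\|w\|\quad\text{s.t.}\quad q(d)-w\in K,\quad\|d\|^2\le R_k^2,\tag{2.5}$$

with $R_k=\min\{(k+1)\Delta_k^{1/2},\Delta_k^{1/4}\}$. Eliminating $w$ leaves the objective $M_k(d)=q_0(d)+\rho_k\theta(q(d))$.

The matrices are fitted to the earlier directions $d^i$. Define

$$\omega_i=(i+1)R_i,\qquad w^i=\frac{d^i}{\omega_i\|d^i\|},\qquad y_j^i=\frac{\nabla g_j(x^i+d^i)-\nabla g_j(x^i)}{\omega_i\|d^i\|},$$

$$G_j^k=\operatorname*{argmin}_{G=G^T}\Big\{\|G-G_j^0\|_F^2+\sum_{i<k}\|Gw^i-y_j^i\|^2\Big\},\qquad W_k=I+\sum_{i<k}w^i(w^i)^T.\tag{2.6}$$

The sums run over the iterations in which a direction was computed. The error of the model will be estimated by

$$E_k(d)=\|d\|\,\|W_k^{-1/2}d\|+R_k\|d\|^2.\tag{2.7}$$

Subproblem (2.5) may be nonconvex, but we only solve it approximately, by strongly convex programs. Let $l_k(d;s)$ and $\delta_k(d)$ be the quantities $l$ and $\Delta_{\rho_k}$ formed at the point $d$ from $(q_0,q)$ in place of $(f,g)$. Thus $\delta_k(0)=\Delta_k$. Put $\Lambda_k=1+\|G_0^k\|+\rho_k\sum_{j\ge1}\|G_j^k\|$.

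**Procedure Q.** Set $d_0=0$. For $i=0,1,\dots$, do the following.

(a) Compute the minimizer $s_i$ of $l_k(d_i;s)+\frac12\Lambda_k\|s\|^2$.

(b) Set $d_{i+1}=d_i+\tau_is_i$, where $\tau_i$ is the largest number in $(0,1]$ for which $\|d_{i+1}\|\le R_k$.

(c) If $\delta_k(d_{i+1})\le E_k(d_{i+1})$ or $\|d_{i+1}\|=R_k$, stop with $d^k=d_{i+1}$ and $J_k=i+1$.

The line search function is

$$\Phi_r(x,v)=f(x)+\min_w\Big\{\rho\,\theta(g(x)-w)+v^Tw+\frac r2\|w\|^2\Big\}.$$

It is continuously differentiable, because the minimum is a Moreau envelope of $\rho\theta$ at $g(x)+v/r$, minus $\|v\|^2/(2r)$. Wherever $\theta(g(x)+v/r)\le\rho/r$, it equals Rockafellar's augmented Lagrangian [20]

$$f(x)+\frac r2\,\theta(g(x)+v/r)^2-\frac{\|v\|^2}{2r}.$$

Since $\theta$ is 1-Lipschitz,

$$P_\rho(x)-2\rho^2/r\le\Phi_r(x,v)\le P_\rho(x)\qquad\text{for }\|v\|\le\rho.\tag{2.8}$$

**Algorithm A.**

*Step 0.* Choose $x^0$, $\rho_0>0$, $\beta\in(0,1)$ and symmetric matrices $G_0^0,\dots,G_m^0$. Set $W_0=I$, $\lambda_{-1}=1$ and $k=0$.

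*Step 1.* Solve (2.1)–(2.2) with $x=x^k$ and $\rho=\rho_k$ to obtain $s^k$, $v^k$ and $\Delta_k$.

*Step 2.* If $\theta(g(x^k))^2>\Delta_k$, call the iteration *null*: set $\rho_{k+1}=2\rho_k$, $x^{k+1}=x^k$, $\lambda_k=\lambda_{k-1}$, keep the matrices, and go to Step 6. Otherwise set $\rho_{k+1}=\rho_k$, and stop if $\Delta_k=0$.

*Step 3.* Compute $d^k$ by Procedure Q.

*Step 4.* Let $\lambda_k$ be the first $\lambda\in\{\lambda_{k-1},\beta\lambda_{k-1},\beta^2\lambda_{k-1},\dots\}$ for which, with $r=32\rho_k^2/(\lambda\Delta_k)$, one of the following holds:

$$\Phi_r(x^k+d^k,v^k)\le\Phi_r(x^k,v^k)-\lambda\Delta_k/4,\tag{2.9}$$

$$\Phi_r(x^k+\lambda s^k,v^k)\le\Phi_r(x^k,v^k)-\lambda\Delta_k/2.\tag{2.10}$$

Test (2.9) first. If it holds, take the *full step* $x^{k+1}=x^k+d^k$. Otherwise set $x^{k+1}=x^k+\lambda_ks^k$.

*Step 5.* Evaluate the gradients at $x^k+d^k$, and form $G_j^{k+1}$ and $W_{k+1}$ by (2.6).

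*Step 6.* Increase $k$ by one and return to Step 1.

**Remark 1.** (1) The matrix $G_j^k$ solves the Lyapunov equation $GW_k+W_kG=Y+Y^T$, where $Y=G_j^0+\sum_{i<k}y_j^i(w^i)^T$. Past steps therefore need not be stored.

(2) As in [21,24], $r$ is inversely proportional to a predicted decrease. Here it is allowed to diverge. It enters no subproblem.

We first show that Steps 3 and 4 are well defined.

**Lemma 2.1.** *If $\Delta_k>0$, Procedure Q is finite and $d^k\neq0$. For $i<J_k$, the decrease $D_i=M_k(d_i)-M_k(d_{i+1})$ satisfies*

$$D_i\ge\frac{\tau_i\delta_k(d_i)}{\Lambda_k}>0,\qquad\|d_{i+1}-d_i\|\le\frac{2D_i}{\max\{\delta_k(d_i),D_i\}^{1/2}}.\tag{2.11}$$

**Proof.** Write $\delta=\delta_k(d_i)$, which is positive before termination. The function $\psi(s)=l_k(d_i;s)+\frac12\Lambda_k\|s\|^2$ majorizes $M_k(d_i+s)$, with equality at $s=0$. By strong convexity, $\psi(0)-\psi(s_i)\ge\frac12\Lambda_k\|s_i\|^2$. If $\bar s$ minimizes $l_k(d_i;s)+\frac12\|s\|^2$, convexity gives $\psi(\bar s/\Lambda_k)\le\psi(0)-\delta/\Lambda_k$. Hence

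$$D_i\ge\psi(0)-\psi(\tau_is_i)\ge\tau_i\max\{\delta/\Lambda_k,\ \tfrac12\Lambda_k\|s_i\|^2\}.$$

This gives $D_i\ge\frac12\|\tau_is_i\|^2$ and, by taking the geometric mean, $D_i\ge\|\tau_is_i\|\sqrt{\delta/2}$. So (2.11) holds.

If the procedure were infinite, every $\tau_i$ would equal one. Since $M_k$ is bounded below on the ball, $\delta_k(d_i)\to0$. But $M_k(d_i)\le M_k(d_1)<M_k(0)$ keeps $d_i$, and hence $E_k(d_i)$, away from zero for $i\ge1$. The test in (c) would then be met. The same inequality gives $d^k\ne0$. □

**Theorem 2.1.** *Step 4 is finite, and with $P=P_{\rho_k}$,*

$$P(x^{k+1})\le P(x^k)-\lambda_k\Delta_k/8.\tag{2.12}$$

*If the full step is rejected, then*

$$P(x^k+d^k)\ge P(x^{k+1})+\lambda_k\Delta_k/8.\tag{2.13}$$

*If $\{x^k\}$ and $\{\rho_k\}$ are bounded, then $\lambda_k$ is eventually a positive constant.*

**Proof.** By Assumption 1 there is a constant $C$, uniform for bounded $x^k$ and $\rho_k$, such that for $\lambda\in(0,1]$,

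$$P(x^k+\lambda s^k)\le l(x^k;\lambda s^k)+\tfrac12C\lambda^2\|s^k\|^2\le P(x^k)-\lambda\Delta_k-\tfrac12\lambda(1-C\lambda)\|s^k\|^2.\tag{2.14}$$

The second inequality uses convexity of $l(x^k;\cdot)$. By (2.8), $0\le P-\Phi_r(\cdot,v^k)\le\lambda\Delta_k/16$. So (2.10) holds whenever $\lambda\le1/C$, which proves the first and last assertions. Either test implies (2.12).

If (2.9) fails and (2.10) holds, then $\Phi_r(x^k+d^k,v^k)>\Phi_r(x^{k+1},v^k)+\lambda_k\Delta_k/4$. This implies (2.13). □

## 3. Global convergence

If Algorithm A stops, it does so at a KKT point. From now on we suppose that it does not stop.

**Theorem 3.1.** *Suppose that $\{x^k\}$ is bounded. Then one of the following cases occurs.*

*(i) Eventually $\rho_k$ equals a constant $\rho$. Then $\Delta_k\to0$, and every accumulation point of $\{(x^k,v^k)\}$ is a KKT pair of (1.1).*

*(ii) $\rho_k\to\infty$. Then there are an accumulation point $\bar x$ and a unit vector $w\in\partial\theta(g(\bar x))$ with $g'(\bar x)^Tw=0$.*

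**Proof.** Suppose that only finitely many iterations are null. Since $P_\rho$ is bounded below on the iterates, Theorem 2.1 gives $\Delta_k\to0$. Then $\theta(g(x^k))\to0$ by Step 2. By (2.2) and lower semicontinuity of $\gamma$, an accumulation point $(\bar x,\bar v)$ satisfies $\gamma(g(\bar x),\bar v)=0$ and $\nabla f(\bar x)+g'(\bar x)^T\bar v=0$. It is therefore a KKT pair.

Otherwise, take a subsequence of null iterations along which $x^k\to\bar x$ and $v^k/\rho_k\to w$. Along it, $\Delta_k<\theta(g(x^k))^2$, so $\Delta_k$ is bounded. By (2.2) and (2.3), $0\le\rho_k-\|v^k\|<\theta(g(x^k))$. Hence $\|w\|=1$.

By (2.2), both $\nabla f(x^k)+g'(x^k)^Tv^k$ and $\gamma(g(x^k),v^k)$ are bounded. Dividing them by $\rho_k$ and passing to the limit gives $g'(\bar x)^Tw=0$ and $w\in\partial\theta(g(\bar x))$. □

**Remark 2.** In case (ii), $\bar x$ is either an infeasible stationary point of $\theta\circ g$, or a feasible point at which Robinson's constraint qualification (MFCQ for nonlinear programs) fails. Proposition 5.2 gives a condition for case (i) that involves no constraint qualification. Theorem 3.1 assumes nothing about the directions, multipliers or matrices.

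## 4. Superlinear convergence and its order

The local analysis uses the following condition on a point $x^*$ and a parameter $\rho$.

**Assumption 2.**

(a) The functions $g_0,\dots,g_m$ have Lipschitz second derivatives near $x^*$.

(b) There is a constant $C$ such that, for all $x$ near $x^*$,

$$|P_\rho(x)-P_\rho(x^*)|\le C\,\Delta_\rho(x).\tag{4.1}$$

**Remark 3.** Without constraints, $\Delta_\rho=\frac12\|\nabla f\|^2$, and (4.1) is the classical Łojasiewicz inequality with exponent $1/2$. Conditions of this kind are commonly used to prove *linear* convergence of first-order methods [6]. Remark 4 compares (4.1) with the hypotheses of [24].

Call a subspace $V\subseteq\mathbb R^n$ *admissible* if, for some $C$ and all $x$ near $x^*$,

$$\operatorname{dist}(x-x^*,V)\le C\big(|P_\rho(x)-P_\rho(x^*)|+\|x-x^*\|^2\big).\tag{4.2}$$

Let $p$ be the least dimension of an admissible subspace. Since $\mathbb R^n$ is admissible, $p\le n$.

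Throughout this section, $\{x^k\}$ is bounded, $\rho_k=\rho$ for large $k$, and $x^*$ is an accumulation point at which Assumption 2 holds. We drop the subscript $\rho$ and put

$$\pi_k=P(x^k)-P(x^*),\qquad e_k=\|x^k-x^*\|,\qquad H_j=\nabla^2g_j(x^*).$$

The notation $a\lesssim b$ means $a\le Cb$ for all large $k$, with $C$ independent of $k$ and of any inner index or direction.

**Lemma 4.1.** *We have $x^k\to x^*$ and $\pi_k\lesssim\Delta_k\lesssim\pi_k$. There is $\vartheta\in(0,1)$ such that, for large $k$,*

$$\pi_{k+1}\le\vartheta\pi_k,\qquad R_k=(k+1)\Delta_k^{1/2},\qquad e_k\lesssim R_k.$$

*Moreover, $\omega_k\to0$.*

**Proof.** By Theorem 2.1, $\pi_k$ eventually decreases to zero and $\Delta_k\lesssim\pi_k-\pi_{k+1}\le\pi_k$. Therefore

$$\|x^{k+1}-x^k\|\le\max\{R_k,\sqrt{2\Delta_k}\}\lesssim\pi_k^{1/4}.$$

Take a ball about $x^*$ on which (4.1) holds. Whenever $x^k$ lies in it, $\pi_k\lesssim\Delta_k\lesssim\pi_k-\pi_{k+1}$, so $\pi_{k+1}\le\vartheta\pi_k$ for a fixed $\vartheta\in(0,1)$. The path from $x^k$ up to its first exit from the ball thus has length $O(\pi_k^{1/4})$. If $k$ is large and $x^k$ is close to $x^*$, no exit is possible. So the sequence has finite length and converges to $x^*$.

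Geometric decay of $\Delta_k$ gives the formula for $R_k$ and $\omega_k\to0$. Finally,

$$e_k\lesssim\sum_{i\ge k}(i+1)\vartheta^{(i-k)/2}\pi_k^{1/2}\lesssim R_k.\qquad\square$$

The next lemma establishes (1.2) and shows that $E_k$ bounds the model error on the whole trust region.

**Lemma 4.2.**

*(i) $\|(G_j^k-H_j)W_k^{1/2}\|_F\lesssim1$. In particular, $\{G_j^k\}$ is bounded.*

*(ii) $\eta_k:=E_k(d^k)/\|d^k\|^2\to0$, and (1.2) holds for $j=0,\dots,m$.*

*(iii) For $\|d\|\le R_k$,*

$$|P(x^k+d)-M_k(d)|\lesssim E_k(d),\qquad\Delta(x^k+d)\lesssim\delta_k(d)+E_k(d).\tag{4.3}$$

**Proof.** (i) By (2.6), $(G_j^k,(G_j^kw^i)_{i<k})$ is the orthogonal projection of $(G_j^0,(y_j^i)_{i<k})$ onto the subspace $\{(G,(Gw^i)_{i<k}):G=G^T\}$. This subspace contains the element with $G=H_j$. Hence

$$\|(G_j^k-H_j)W_k^{1/2}\|_F^2\le\|G_j^0-H_j\|_F^2+\sum_{i<k}\|y_j^i-H_jw^i\|^2.$$

For large $i$, Assumption 2(a) and Lemma 4.1 give

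$$\|y_j^i-H_jw^i\|\lesssim\frac{e_i+\|d^i\|}{\omega_i}\lesssim\frac1{i+1}.$$

So the sum is bounded. Since $W_k\succeq I$, the matrices are bounded too.

(ii) The positive definite matrices $W_k^{-1}$ decrease in the semidefinite order, so they converge. Also,

$$\|W_k^{-1/2}w^i\|\le1\qquad(i<k),\tag{4.4}$$

because $W_k\succeq w^i(w^i)^T$. Consequently,

$$\frac{\|W_k^{-1/2}d^k\|^2}{\|d^k\|^2}\le\omega_k^2+\|W_k^{-1}-W_{k+1}^{-1}\|\to0.$$

Thus $\eta_k\to0$, and (1.2) follows from (i).

(iii) On the segment from $x^k$ to $x^k+d$, we have $\|\nabla^2g_j-H_j\|\lesssim R_k$. For $d\ne0$, Taylor's formula and (i) therefore give

$$|g_j(x^k+d)-q_j(d)|\lesssim E_k(d),\qquad\|\nabla g_j(x^k+d)-\nabla q_j(d)\|\lesssim E_k(d)/\|d\|.$$

Since $E_k(d)\le(1+R_k)\|d\|^2$, the square of the second error is $\lesssim E_k(d)$. Now use the Lipschitz continuity of $\theta$ and (2.4). The case $d=0$ is trivial. □

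When solutions are not isolated, model errors could drive the inner iteration far along the solution set. The following theorem shows that the stopping test prevents this, and that the Maratos effect does not occur.

**Theorem 4.1.** *For all large $k$, the full step is accepted at the first test, $\|d^k\|<R_k$, and*

$$\|d^k\|\lesssim\Delta_k^{1/2},\qquad\Delta_{k+1}\lesssim E_k(d^k)=o(\Delta_k).\tag{4.5}$$

**Proof.** Fix a large $k$, and put $J=J_k$ and $\mu_i=M_k(d_i)-P(x^*)$. For $i<J$ we have $E_k(d_i)<\delta_k(d_i)$. Hence (4.1) and (4.3) give

$$|\mu_i|\lesssim\Delta(x^k+d_i)+E_k(d_i)\lesssim\delta_k(d_i)\qquad(i<J).\tag{4.6}$$

Since $D_i=\mu_i-\mu_{i+1}$, we have $|t|\le|\mu_i|+D_i$ for $t\in[\mu_{i+1},\mu_i]$. So (2.11) yields

$$\|d_{i+1}-d_i\|\lesssim\frac{D_i}{(|\mu_i|+D_i)^{1/2}}\le\int_{\mu_{i+1}}^{\mu_i}|t|^{-1/2}\,dt.$$

Summing over $i$, we obtain

$$\|d^k\|\lesssim\mu_0^{1/2}+\max\{0,-\mu_J\}^{1/2}.\tag{4.7}$$

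Here $\mu_0=\pi_k\lesssim\Delta_k$. Whether or not the full step is accepted, Theorem 2.1 gives

$$P(x^k+d^k)\ge P(x^{k+1})\ge P(x^*).$$

By (4.3), therefore, $-\mu_J\lesssim E_k(d^k)=\eta_k\|d^k\|^2$. Thus (4.7) becomes

$$\|d^k\|\lesssim\Delta_k^{1/2}+\eta_k^{1/2}\|d^k\|.$$

As $\eta_k\to0$, this proves $\|d^k\|\lesssim\Delta_k^{1/2}$.

It follows that $\|d^k\|<(k+1)\Delta_k^{1/2}=R_k$ for large $k$. Procedure Q has therefore stopped with $\delta_k(d^k)\le E_k(d^k)$. By (4.1) and (4.3),

$$P(x^k+d^k)-P(x^*)\lesssim\Delta(x^k+d^k)\lesssim E_k(d^k)\lesssim\eta_k\Delta_k.$$

Since $\lambda_k$ is eventually constant, this is incompatible with (2.13) for large $k$. So the full step is accepted, with $\lambda_k=\lambda_{k-1}$, and (4.5) follows. □

We can now prove the main result.

**Theorem 4.2.** *Suppose that $\{x^k\}$ is bounded, that $\rho_k=\rho$ for large $k$, and that Assumption 2 holds for this $\rho$ at an accumulation point $x^*$. Then $x^k\to x^*$, and every sufficiently late iteration evaluates $f$, $g$ and their first derivatives at one new point only. Moreover,*

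$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|),\tag{4.8}$$

*and there is $c>0$ such that*

$$\|x^k-x^*\|\le\exp(-c\,\sigma_p^{\,k})\quad\text{for all large }k.\tag{4.9}$$

**Proof.** The first two assertions follow from Lemma 4.1 and Theorem 4.1. These also give $e_k\le\sum_{i\ge k}\|d^i\|\lesssim\Delta_k^{1/2}$. Hence

$$e_{k+1}\lesssim\Delta_{k+1}^{1/2}\lesssim\eta_k^{1/2}\|d^k\|\le\eta_k^{1/2}(e_k+e_{k+1}),$$

which proves (4.8).

Let $V$ be admissible with dimension $p$, and let $t^i$ be the orthogonal projection of $d^i$ onto $V$. Applying (4.2) at $x^i$ and $x^{i+1}$, we obtain

$$\|d^i-t^i\|\lesssim\Delta_i,\qquad\|t^i\|\lesssim\Delta_i^{1/2}.\tag{4.10}$$

Fix $k_0\ge2$ so large that all preceding estimates hold from $k_0$ on, and $\Delta_{i+1}\le\Delta_i<1$ for $i\ge k_0$. By (4.4) and (4.10),

$$\|W_k^{-1/2}t^i\|\le\omega_i\|d^i\|+\|d^i-t^i\|\lesssim i^2\Delta_i\qquad(k_0\le i<k).$$

Define $S_k=I+\sum_{i=k_0}^{k-1}t^i(t^i)^T/\Delta_i^2$. Then

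$$\|W_k^{-1/2}S_k^{1/2}\|_F^2=\operatorname{tr}W_k^{-1}+\sum_{i=k_0}^{k-1}\frac{\|W_k^{-1/2}t^i\|^2}{\Delta_i^2}\lesssim k^5.$$

Together with (4.10), this gives

$$\|W_k^{-1/2}d^k\|\lesssim k^{5/2}\|S_k^{-1/2}t^k\|+\Delta_k.$$

We also have $R_k\|d^k\|\lesssim k\Delta_k$ and

$$\frac{\det S_{k+1}}{\det S_k}=1+\frac{\|S_k^{-1/2}t^k\|^2}{\Delta_k^2}.$$

Substituting these relations into (2.7) and (4.5) yields

$$\frac{\Delta_{k+1}}{\Delta_k}\lesssim k^{5/2}\Delta_k^{1/2}\left(\frac{\det S_{k+1}}{\det S_k}\right)^{1/2}.\tag{4.11}$$

The number $\det S_{k+1}$ is the sum of all principal minors, including the empty one, of the Gram matrix of the vectors $t^i/\Delta_i$, $k_0\le i\le k$. Minors of order greater than $p$ vanish. By Hadamard's inequality, (4.10) and monotonicity of $\Delta_i$,

$$\det S_{k+1}\lesssim2^k\prod_{i=k-p+1}^k\Delta_i^{-1}.$$

Multiply (4.11) over the indices $k_0,\dots,k$, and put $a_i=-\ln\Delta_i$. The determinants telescope, and we obtain

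$$2a_{k+1}\ge\sum_{i=k_0}^{k-p}a_i-Ck\ln k\tag{4.12}$$

for some $C$ and all large $k$.

By Lemma 4.1 there is $c_1>0$ such that $b_i:=a_i-c_1i>0$ for all $i\ge k_0$. Since $\sum_{i=k_0}^{k-p}c_1i$ grows quadratically, (4.12) gives an index $k_1\ge k_0+p$ with

$$2b_{k+1}\ge1+\sum_{i=k_0}^{k-p}b_i\qquad(k\ge k_1).$$

Write $\sigma=\sigma_p$. Choose $c_2>0$ such that $c_2\sigma^{k_0}\le\sigma-1$ and $b_i\ge c_2\sigma^i$ for $k_0\le i\le k_1$. If the latter bound holds up to some $k\ge k_1$, then (1.3) gives

$$2b_{k+1}\ge1+c_2\frac{\sigma^{k-p+1}-\sigma^{k_0}}{\sigma-1}\ge\frac{c_2\sigma^{k-p+1}}{\sigma-1}=2c_2\sigma^{k+1}.$$

By induction, $\Delta_k\le\exp(-c_2\sigma^k)$ for $k\ge k_0$. Since $e_k\lesssim\Delta_k^{1/2}$, (4.9) follows. □

**Corollary 4.1.** *Under the hypotheses of Theorem 4.2, the accuracy $\|x^k-x^*\|\le\varepsilon$ is reached after at most*

$$\frac{\ln\ln(1/\varepsilon)}{\ln\sigma_p}+O(1)$$

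*evaluations as $\varepsilon\to0$. Procedure Q solves $J_k=O(\ln(1/\Delta_k))$ convex programs at iteration $k$. The constants depend on the problem and on the initial data.*

**Proof.** The first assertion follows from Theorem 4.2. For the second, let $k$ be large. Then all $\tau_i$ equal one, $\Lambda_k$ is bounded, and the functions $M_k$ are uniformly Lipschitz on the unit ball.

For $1\le i<J_k$, (2.11) gives $M_k(0)-M_k(d_i)\ge\Delta_k/\Lambda_k$, so $\Delta_k\lesssim\|d_i\|$. Hence $\Delta_k^3\lesssim R_k\|d_i\|^2<\delta_k(d_i)$. Also $\Delta_k^3\le\delta_k(d_0)$. By (2.11) and (4.6),

$$|\mu_i|+\Delta_k^3\lesssim\mu_i-\mu_{i+1}\qquad(i<J_k).$$

The integral of $(|t|+\Delta_k^3)^{-1}$ over each interval $[\mu_{i+1},\mu_i]$ is therefore at least a fixed positive constant. These intervals lie in $[-1,1]$, over which the integral is $O(\ln(1/\Delta_k))$. □

## 5. Scope of the assumptions and sharpness of the order

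### 5.1. Sufficient conditions

Parts (i) and (ii) of the next proposition are known in substance; compare [1,6]. We prove them in the form needed here.

**Proposition 5.1.** *Let $x^*$ be feasible, let Assumption 2(a) hold, and let $\kappa>0$.*

*(i) If $K$ is polyhedral and $P_\rho(x)\ge P_\rho(x^*)+\kappa\|x-x^*\|^2$ near $x^*$, then (4.1) holds.*

*(ii) If $P_\rho$ is convex, $x^*\in X^*:=\operatorname{argmin}P_\rho$, and $P_\rho(x)\ge P_\rho(x^*)+\kappa\operatorname{dist}(x,X^*)^2$ near $x^*$, then (4.1) holds.*

*(iii) If $K$ is polyhedral and $x^*$ has a KKT multiplier $u^*$ with $\|u^*\|<\rho$, then the span of the critical cone*

$$\mathcal C=\{h:\nabla f(x^*)^Th\le0,\ g'(x^*)h\in T_K(g(x^*))\}$$

*is admissible. Here $T_K$ denotes the tangent cone.*

**Proof.** Put $L(x,u)=f(x)+u^T(g(x)-g(x^*))$ and $\pi=P_\rho(x)-P_\rho(x^*)$. Derivatives of $L$ are taken in $x$.

(i) Let $U=\{u\in N_K(g(x^*)):\|u\|\le\rho\}$. For $b$ near $g(x^*)$, polyhedrality gives $\rho\,\theta(b)=\max_{u\in U}u^T(b-g(x^*))$ and $\rho\,\partial\theta(b)\subseteq U$.

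Suppose that $\Delta_\rho(x)/\pi\to0$ along a sequence $x=x^*+h\to x^*$, and put $t=\|h\|>0$. The solution of (2.1) tends to zero, so the minimizer $v$ in (2.2) eventually lies in $U$. Therefore

$$\Delta_\rho(x)=P_\rho(x)-L(x,v)+\tfrac12\|\nabla L(x,v)\|^2.$$

Since $L(x,v)-f(x^*)\le t\|\nabla L(x,v)\|+O(t^2)$, we get $\pi\le\Delta_\rho(x)+O(t^2)$. Hence $\Delta_\rho(x)=o(t^2)$, that is,

$$P_\rho(x)=L(x,v)+o(t^2),\qquad\nabla L(x,v)=o(t).$$

In particular, $\nabla L(x^*,v)=O(t)$ and $\pi=O(t^2)$.

Pass to a subsequence with $h/t\to\bar h$. For each $u\in U$, we have $L(x,u)-L(x^*,u)\le\pi=O(t^2)$, so $\nabla L(x^*,u)^T\bar h\le0$. Taking $u=v$ gives

$$\nabla L(x^*,v)^Th\le\nabla L(x^*,v)^T(h-t\bar h)=o(t^2).$$

The trapezoidal rule now yields

$$\pi=\tfrac12\big(\nabla L(x,v)+\nabla L(x^*,v)\big)^Th+o(t^2)\le o(t^2),$$

contrary to the growth condition.

(ii) Let $x+h$ be the projection of $x$ onto $X^*$. Inserting $s=\tau h$ with $\tau\in(0,1]$ into (2.1), we get

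$$P_\rho(x)-\Delta_\rho(x)\le P_\rho(x+\tau h)+C\tau^2\|h\|^2\le P_\rho(x)-\tau\pi+C\tau^2\pi/\kappa.$$

Take $\tau=\min\{1,\kappa/(2C)\}$.

(iii) For any KKT multiplier $u^*$ and any $b$, we have $(u^*)^T(b-g(x^*))\le\|u^*\|\theta(b)$. With $h=x-x^*$, this gives

$$\pi\ge(\rho-\|u^*\|)\,\theta(g(x))+\tfrac12h^T\nabla^2L(x^*,u^*)h-O(\|h\|^3).\tag{5.1}$$

So $\theta(g(x))=O(|\pi|+\|h\|^2)$. By Hoffman's theorem [13], the distance to the solution set of a consistent finite linear system is at most a constant times the residual. Hence

$$\operatorname{dist}(h,\mathcal C)=O\big(\max\{0,f(x)-f(x^*)\}+\theta(g(x))+\|h\|^2\big).$$

Since $f(x)-f(x^*)\le\pi$, (4.2) follows. □

**Remark 4.** Consider a nonlinear program satisfying Assumption 2(a). Suppose, as in [24], that the primal–dual iterates converge to a KKT pair $(x^*,u^*)$ at which MFCQ holds and $\nabla^2L(x^*,u^*)$ is positive definite. Then case (i) of Theorem 3.1 occurs and $\|u^*\|\le\rho$. By (5.1), Proposition 5.1(i) applies. So Theorem 4.2 gives the superlinear conclusion of [24] for Algorithm A, with equality constraints allowed and without strict complementarity or any hypothesis on the matrices.

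More generally, for polyhedral $K$, (5.1) shows that Proposition 5.1(i) applies for all large $\rho$ at any KKT point near which

$$\max\{f(x)-f(x^*),\theta(g(x))\}\ge\kappa\|x-x^*\|^2.$$

For a start near a solution, the boundedness hypotheses of Theorem 4.2 can be proved as well.

**Proposition 5.2.** *Let $x^*$ be a feasible local minimizer of $P_{\rho'}$ for some $0\le\rho'<\rho_0$, and let Assumption 2 hold at $x^*$ with $\rho=\rho_0$. If $x^0$ is close enough to $x^*$, then no iteration is null, whatever the initial matrices. Unless the algorithm stops, its iterates converge, and Theorem 4.2 applies at their limit.*

**Proof.** Write $P=P_{\rho_0}$ and $\Delta=\Delta_{\rho_0}$. Near $x^*$,

$$0\le(\rho_0-\rho')\,\theta(g(x))\le P(x)-P(x^*)\le C\Delta(x).$$

Thus $\theta(g(x))^2\le\Delta(x)$ on a small ball about $x^*$. Inequality (2.14), with a small fixed $\lambda$, and local minimality give $\Delta(x)=O(P(x)-P(x^*))$ there.

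While the iterates remain in this ball, no iteration is null and $\lambda_k$ has a fixed positive lower bound. As in Lemma 4.1, $P(x^k)-P(x^*)$ decreases geometrically, and the path up to its first exit has length $O((P(x^0)-P(x^*))^{1/4})$. For $x^0$ close to $x^*$, the iterates therefore converge to an interior point $\bar x$ of the ball with $P(\bar x)=P(x^*)$. Assumption 2 holds at $\bar x$. □

**Example 1.** With $\xi=x_1-x_4^2$, consider

$$\min_{x\in\mathbb R^4}x_3\quad\text{s.t.}\quad\pm(\xi^2-x_2^2)\le x_3,\quad\pm2\xi x_2\le x_3.$$

The solutions form the parabola $\xi=x_2=x_3=0$. For every multiplier, the Hessian of the Lagrangian with respect to $(\xi,x_2)$ has zero trace. So the second-order sufficient condition fails even transversally to the parabola.

For $\rho\ge2$, we have $P_\rho\ge\max\{(\xi^2+x_2^2)/\sqrt2,\ |x_3|\}$. Proposition 5.1(i) gives (4.1) in the variables $(\xi,x_2,x_3)$. The Jacobian $A$ of $x\mapsto(\xi,x_2,x_3)$ satisfies $AA^T\succeq I$, so by (2.2), returning to $x$ cannot decrease $\Delta_\rho$. Hence Assumption 2 holds at every solution.

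### 5.2. A matching lower bound

By a *deterministic first-order method* we mean a rule that knows $K$ and chooses each evaluation point from the values and first derivatives of $f,g$ at the earlier points. Its computational cost is unrestricted.

The proof below uses a resisting oracle in the sense of [18]. It repeats at infinitely many scales a phenomenon going back to Robinson [19]: when multipliers are not unique, changing a constraint value by $\varepsilon^2$ can move the solution by $\varepsilon$.

**Theorem 5.1.** *For each $p\ge1$, there are a closed convex set $K\subseteq\mathbb R^{p+2}$ and a constant $C$ with the following property. For every deterministic first-order method, there is a convex $C^3$ function $\varphi$ on $\mathbb R^p$, with bounded third derivatives, such that the following statements hold for*

$$\min_{(x,t)\in\mathbb R^p\times\mathbb R}t\quad\text{s.t.}\quad(x,\varphi(x),t)\in K.\tag{5.2}$$

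*(i) There is a unique solution $(x^*,t^*)$. For every $\rho\ge6$, Assumption 2 holds there and $\mathbb R^p\times\{0\}$ is admissible.*

*(ii) The $x$-component $z^k$ of the $k$th evaluation point satisfies $\|z^k-x^*\|\ge\exp(-C\sigma_p^{\,k})$ for all $k\ge1$.*

**Proof.** Let $c>0$ be sufficiently small, depending only on $p$. Constants in $O(\cdot)$ depend on $p$, but not on $c$ or $k$. Put $\varepsilon_k=1$ for $k\le0$, and for $k\ge0$ define

$$\varepsilon_{k+1}=c^{3(k+1)}\varepsilon_k\,\varepsilon_{k-p}^{1/2},\qquad h_k=c^{-2k}\varepsilon_k^2.$$

Then

$$\varepsilon_{k+1}\le c\,\varepsilon_k,\qquad h_{k+1}=c^{4(k+1)}\varepsilon_k^2\varepsilon_{k-p}\le c\,h_k,\qquad h_{k+1}\le c\,\varepsilon_k\varepsilon_{k+1}.\tag{5.3}$$

The numbers $b_k=-\ln\varepsilon_k+6(k+p+3)\ln(1/c)$ satisfy $b_{k+1}=b_k+\frac12b_{k-p}$ for $k\ge0$. So does $\sigma_p^{\,k}$. By induction, $-\ln\varepsilon_k$ is at most a constant times $\sigma_p^{\,k}$.

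*Construction of $K$.* Let $\chi_1,\dots,\chi_{4p}$ be the functions $\pm\sin x_i$ and $\pm\cos x_i$, $1\le i\le p$. Put

$$\psi_{k,j}(x)=c^kh_k\,\chi_j(c^kx/\varepsilon_k).$$

Then

$$|\psi_{k,j}|\le c^kh_k,\qquad\|\nabla\psi_{k,j}\|\le\varepsilon_k,\qquad\|\nabla^2\psi_{k,j}\|\le c^k.\tag{5.4}$$

For a finite or infinite word $a=a_1a_2\cdots$ over $\{1,\dots,4p\}$, define

$$\zeta_a=\sum_ka_kh_k,\qquad Q_a(x)=\tfrac12\|x\|^2+\sum_k\psi_{k,a_k}(x).$$

Each $Q_a$ is convex. The function

$$\Gamma(\zeta)=\zeta+\sum_{k\ge1}(8p)^{-k}\sum_{|\alpha|=k}\max\{0,\ \zeta-\zeta_\alpha-h_k/2\},$$

where $\alpha$ runs over words of length $k$, is convex with slopes in $[1,2]$. Let $\nu_a$ be its right derivative at $\zeta_a$. Taking the supremum over infinite words, set

$$T(x,y)=\sup_a\{\Gamma(\zeta_a)+\nu_a(y+Q_a(x)-\zeta_a)\},\qquad K=\{(x,y,t):T(x,y)\le t\}.$$

The function $T$ is finite, convex and increasing in $y$. So $K$ is closed and convex.

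Suppose that infinite words $a,a'$ first differ at position $k$. Let $\alpha$ be the prefix of length $k$ of the word with the smaller $k$th letter. By (5.3), $\zeta_a$ and $\zeta_{a'}$ lie on opposite sides of the kink $\zeta_\alpha+h_k/2$, each at distance at least $h_k/4$ from it. Hence

$$\Gamma(\zeta_a)-\Gamma(\zeta_{a'})-\nu_{a'}(\zeta_a-\zeta_{a'})\ge(8p)^{-k}h_k/4.$$

By (5.4), $\nu_{a'}|Q_a-Q_{a'}|\le8c^kh_k$. For small $c$, it follows that

$$\Gamma(\zeta_{a'})+\nu_{a'}\big(\zeta_a-\zeta_{a'}+Q_{a'}(x)-Q_a(x)\big)\le\Gamma(\zeta_a)\quad\text{for all }a,a',x.\tag{5.5}$$

*Construction of $\varphi$.* Put $\kappa=1/(4\sqrt p)$. We construct functions $\varphi_k$, letters $a_k$ and points $z^k$ inductively. Write $F_k=\varphi_k+Q_{a_1\cdots a_k}$, and let $\bar x^k$ be its minimizer. We maintain three properties.

(I) $\min F_k=\zeta_{a_1\cdots a_k}$.

(II) Some affine function $\ell_k$ with unit gradient vanishes at $z^i$ for $\max\{1,k-p+1\}\le i\le k$ and satisfies $\ell_k(\bar x^k)\ge\kappa\varepsilon_k$.

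(III) For $k\ge1$, $\|\bar x^k-\bar x^{k-1}\|\le\varepsilon_k$. The difference $\varphi_k-\varphi_{k-1}$ vanishes with its gradient at $z^1,\dots,z^{k-1}$, and its derivatives of orders $0$ to $3$ are uniformly $O(c^k)$.

Start with $\varphi_0=\frac12\|x\|^2$, $\bar x^0=0$ and $\ell_0(x)=x_1+1$. Suppose that the construction is complete up to $k$. By (II), (III) and (5.3),

$$\|z^i-\bar x^k\|\ge\kappa\varepsilon_i-\sum_{l>i}\varepsilon_l\ge\kappa\varepsilon_i/2\qquad(1\le i\le k).\tag{5.6}$$

Let $z^{k+1}$ be the point chosen by the method after it receives the data of $\varphi_k$ at $z^1,\dots,z^k$. Any $p$ points of $\mathbb R^p$ lie in a hyperplane. We can therefore choose $\ell_{k+1}$ with a unit gradient $w$, with the zeros required in (II), and with $\ell_{k+1}(\bar x^k)\ge0$.

Some coordinate of $w$ has modulus at least $1/\sqrt p$, and $\max\{|\sin|,|\cos|\}\ge1/\sqrt2$. So we can choose $a_{k+1}$ such that $\psi=\psi_{k+1,a_{k+1}}$ satisfies

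$$-w^T\nabla\psi(\bar x^k)\ge\varepsilon_{k+1}/\sqrt{2p}.\tag{5.7}$$

Fix a smooth function $\chi_0$ that equals one near the origin and has support in the open unit ball. With $r=\kappa\varepsilon_{k-p}/2$, put

$$B(x)=\chi_0\Big(\frac{x-\bar x^k}{r}\Big)\frac{\ell_k(x)^2}{\ell_k(\bar x^k)^2}.$$

The function $B$ and its gradient vanish at $z^1,\dots,z^k$. For $i\le k-p$ this follows from (5.6), and for the other indices from (II). Furthermore, $B(\bar x^k)=1$ and $\nabla B(\bar x^k)=O(1/\varepsilon_k)$.

On the support of $B$, the function $\ell_k/\ell_k(\bar x^k)$ is $O(r/\varepsilon_k)$ and has gradient $O(1/\varepsilon_k)$. Thus $\nabla^iB=O(r^{2-i}/\varepsilon_k^2)$ for $0\le i\le3$. If $0\le A\le(4p+1)h_{k+1}$, then by (5.3) these derivatives of $AB$ are all $O(c^{k+1})$.

For such $A$, let $F^A=F_k+\psi+AB$. By (III), (5.3) and (5.4),

$$\nabla^2F^A=2I+O(c),\qquad\nabla F^A(\bar x^k)=\nabla\psi(\bar x^k)+O(c\,\varepsilon_{k+1}).\tag{5.8}$$

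Therefore

$$\min F^A=F^A(\bar x^k)+O(\varepsilon_{k+1}^2)=\min F_k+A+O(c\,h_{k+1}).$$

The left side is continuous in $A$. Hence some $A$ in the stated range gives $\min F^A=\min F_k+a_{k+1}h_{k+1}$. Set $\varphi_{k+1}=\varphi_k+AB$, so that (I) holds. By (5.8),

$$\bar x^{k+1}-\bar x^k=-\tfrac12\nabla\psi(\bar x^k)+O(c\,\varepsilon_{k+1}).$$

For small $c$, this and (5.4) complete (III). It also gives (II), by (5.7) and $1/(2\sqrt{2p})>\kappa$. The induction is finished.

By (III), $\varphi_k$ converges to a convex $C^3$ function $\varphi$ with bounded third derivatives, and $\bar x^k$ converges to a point $x^*$ with $\|x^*\|=O(c)$. The functions $\varphi$ and $\varphi_k$ have the same values and gradients at $z^1,\dots,z^k$. So the method, applied to (5.2), generates exactly the points $z^k$. Letting $k\to\infty$ in (5.6) proves the inequality in (ii).

*Verification of (i).* Let $a$ be the infinite word just constructed, and put $t^*=\Gamma(\zeta_a)$. The function $\varphi+Q_a$ has Hessian $2I+O(c)$ and attains its minimum $\zeta_a$ at $x^*$. Write $\hat T(x)=T(x,\varphi(x))$. The term with index $a$ in the supremum gives

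$$\hat T(x)\ge t^*+\tfrac12\|x-x^*\|^2,$$

and (5.5) gives $\hat T(x^*)=t^*$. Thus $(x^*,t^*)$ is the unique solution.

For $\|x\|\le1/2$, all gradients $\nabla Q_{a'}(x)$ have norm at most one. So $T(x,y)-t$ is 3-Lipschitz on that region. For $\rho\ge6$ and $(x,t)$ near the solution, we obtain

$$P_\rho(x,t)\ge t+2\max\{0,\hat T(x)-t\}=\hat T(x)+|\hat T(x)-t|.$$

Consequently,

$$P_\rho(x,t)-t^*\ge\max\{\tfrac12\|x-x^*\|^2,\ |t-t^*|\}.$$

This gives quadratic growth and shows that $\mathbb R^p\times\{0\}$ is admissible. Finally, $\theta(x,y,t)$ is convex and nondecreasing in $y$, and $\varphi$ is convex. Hence $P_\rho$ is convex, and Proposition 5.1(ii) gives (4.1). □

## 6. Concluding remarks

For bounded iterates and a bounded exact penalty parameter, Assumption 2 at one accumulation point suffices for Q-superlinear convergence of Algorithm A with R-order at least $\sigma_p$. By Theorem 5.1, the leading term $\ln\ln(1/\varepsilon)/\ln\sigma_p$ in the number of evaluations cannot be reduced by a deterministic first-order method on this class of problems.

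The lower bound uses a specially constructed nonpolyhedral set. We do not claim that $\sigma_p$ is optimal for polyhedral $K$ or for randomized methods. Compared with [24], Algorithm A solves several convex programs per iteration and evaluates all constraint gradients. Since it uses no second derivatives, it does not address the quadratic rate obtained in [24] with exact Hessians. The analysis assumes exact arithmetic, and the method has not been tested numerically.
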